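# Total unimodularity in the air traffic cell transmission model: counterexamples and a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei, Cao and Sun (2013) stated that the constraint matrix of the sector-capacitated Large-Capacity Cell Transmission Model is totally unimodular. They concluded that the linear programming relaxation solves the integer problem of minimizing total travel time. Both statements are false, so this paper offers a correction in place of a simpler proof. A path with three cells already gives a subdeterminant of −2. For horizons of at least four periods, we show that the matrix is totally unimodular exactly when every sector whose boundary is crossed by a path contains a single cell. We give a two-aircraft instance with integer optimum 11 and a fractional solution of cost 10.5, and show that the integer problem is NP-hard even with only one shared sector. Finally, we prove that the relaxation is integral when every capacity-constrained sector consists of consecutive cells of a single path.

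*Keywords:* Air traffic flow management; Cell transmission model; Total unimodularity; Integrality gap

## 1. Introduction

*Traffic Flow Management* (TFM) delays aircraft so that no airspace sector holds more traffic than its controllers can handle. A delay plan must move whole aircraft, so TFM problems are naturally integer programs. At national scale it matters greatly whether a *linear program* (LP) can be solved instead.

Bertsimas and Patterson (1998) formulated TFM flight by flight and proved their problem NP-hard with unit capacities. Sun and Bayen (2008) aggregated flights by route in the *Large-Capacity Cell Transmission Model*, or CTM(L), and relaxed the resulting integer program. Sun et al. (2011) solved the relaxation by dual decomposition and rounded the result. Wei et al. (2013) then asserted, in their Theorem 2, that the constraint matrix is *totally unimodular*, meaning that all its square submatrices have determinant 0 or ±1. An optimal vertex of the relaxation would then always solve the integer program.

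In this paper we show that this theorem is false, and we determine what can replace it. For horizons of at least four periods, Theorem 1 identifies all networks whose matrix is totally unimodular. Theorems 2 and 3 show that the integrality conclusion also fails, and that the integer problem is NP-hard. Theorem 4 recovers integrality when each capacity-constrained sector consists of consecutive cells of one path. We know of no earlier correction of the claim.

The tools are classical. Theorem 1 uses odd-cycle submatrices and the standard argument for network matrices (Schrijver, 1998, Chapter 19). Theorems 2 and 3 embed single-machine scheduling with release dates (Lenstra et al., 1977). The fractional solution is of the kind allowed by time-indexed relaxations (Dyer and Wolsey, 1990), and setting a long job against short ones is a familiar device in flow-time scheduling (see Kellerer et al., 1999). Theorem 4 combines cumulative variables, as used by Bertsimas and Patterson (1998), with rounding by a common threshold (see Bertsimas et al., 1999).

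Section 2 recalls the model. Section 3 states the optimization problem and treats total unimodularity. Section 4 studies fractional optima. Section 5 proves the integrality result and draws the consequences for Dantzig–Wolfe Decomposition. Section 6 concludes.

## 2. The CTM(L) model

### 2.1. Paths, cells and sectors

A network consists of *paths*, each a finite sequence of *cells*. Different paths have different cells, and each cell belongs to exactly one *sector*. We write $p^-$ and $p^+$ for the predecessor and successor of cell $p$, when they exist.

A sector is *crossed* if some path has two consecutive cells of which exactly one lies in that sector. A sector that is not crossed is a union of whole paths.

### 2.2. Dynamics

In period $t=0,\dots,T-1$, cell $p$ contains $x_p(t)$ aircraft, of which $u_p(t)$ are held. The others advance one cell, or leave the network if $p$ is a last cell. Define the linear forms

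$$
\begin{aligned}
w_p(t)&=x_p(t)-u_p(t),\\
d_p(t)&=x_p(t)-u_p(t-1)-w_{p^-}(t-1),\\
n_j(t)&=\sum_{p\text{ in sector }j}x_p(t).
\end{aligned}\tag{1}
$$

Throughout, terms with a negative time or a nonexistent cell are omitted. The dynamics are $d_p(t)=f_p(t)$. The nonnegative integers $f_p(t)$ give the initial traffic and the later entries, so $f_p(t)=0$ unless $t=0$ or $p$ is a first cell.

## 3. The optimization problem and total unimodularity

### 3.1. Integer program and relaxation

Given integer capacities $v_j(t)$, the relaxed problem is

$$
\begin{aligned}
\min\quad&\sum_{p,t}x_p(t),\\
\text{s.t.}\quad&d_p(t)=f_p(t),\qquad w_p(t)\ge0,\qquad n_j(t)\le v_j(t),\qquad x,u\ge0.
\end{aligned}\tag{2}
$$

The integer program also requires $x$ and $u$ to be integral. These are formulations (28) and (27) of Wei et al. (2013). Their matrix $A$ has columns indexed by the variables $x,u$, and its rows are the coefficient vectors of $d_p(t)$, $-d_p(t)$, $-w_p(t)$ and $n_j(t)$.

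Negating or repeating rows does not affect total unimodularity. We may therefore replace $A$ by the matrix $B$ with rows $w_p(t)$, $d_p(t)$ and $n_j(t)$.

### 3.2. Total unimodularity of the constraint matrix

#### 3.2.1. A counterexample

Take one path with cells $0,1,2$ and any $T\ge3$. Let sector 1 contain cells 0 and 1, and let sector 2 contain cell 2. By (1), $A$ has the submatrix

$$
\begin{array}{c|rrrrrrr}
 &x_1(0)&x_2(1)&u_2(1)&x_1(1)&x_0(1)&u_0(0)&x_0(0)\\ \hline
d_2(1)&-1&1&0&0&0&0&0\\
-w_2(1)&0&-1&1&0&0&0&0\\
d_2(2)&0&0&-1&-1&0&0&0\\
n_1(1)&0&0&0&1&1&0&0\\
d_0(1)&0&0&0&0&1&-1&0\\
-w_0(0)&0&0&0&0&0&1&-1\\
n_1(0)&1&0&0&0&0&0&1
\end{array}\tag{3}
$$

Only the identity and one 7-cycle contribute to the determinant, and each contributes $-1$. The determinant is $-2$, which disproves Theorem 2 of Wei et al. (2013).

The error in their proof lies in their Lemma 1. It says that adding one row to another preserves total unimodularity when the matrix has full row rank, and likewise for columns. However, adding the second row to the first takes

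$$
\begin{pmatrix}1&1\\0&1\end{pmatrix}\quad\text{to}\quad\begin{pmatrix}1&2\\0&1\end{pmatrix}.
$$

Such row operations preserve maximal minors but can change the smaller ones. The lemma is used to pass from their (29) to (31), and again from (32) to (35). Their Theorem 1, which deduces integrality *assuming* total unimodularity, is not in dispute.

#### 3.2.2. The corrected theorem

**Theorem 1.** *Let $T\ge4$. The matrix $A$ is totally unimodular if and only if every crossed sector contains exactly one cell. The "if" direction holds for every $T\ge1$.*

**Proof.** *Necessity.* Consider an $m\times m$ matrix whose $i$th row is the form $a_iz_i+b_iz_{i+1}$, with indices modulo $m$ and $a_i,b_i=\pm1$. Its determinant is

$$
\prod_i a_i-\prod_i(-b_i).
$$

This equals $\pm2$ when $a_i=b_i$ for an odd number of rows.

Suppose a crossed sector $j$ has at least two cells. Choose a cell $p$ in $j$ with a neighbor $q$ outside $j$, and another cell $r$ in $j$. Table 1 covers all possible positions of these cells. In each case, keep the listed rows of $B$ and only those columns whose variables appear to the right of the colons.

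**Table 1.** Rows of $B$, restricted to the selected columns. A star marks two coefficients of equal sign.

| (a) $q=p^+$ | (b) $q=p^-,\ r\ne p^+$ | (c) $q=p^-,\ r=p^+$ |
|---|---|---|
| $d_q(1):\ -x_p(0)+x_q(1)$ | $d_p(1):\ x_p(1)+u_q(0)\ \star$ | $w_p(2):\ x_p(2)-u_p(2)$ |
| $w_q(1):\ x_q(1)-u_q(1)$ | $d_q(1):\ -u_q(0)+x_q(1)$ | $d_p(3):\ -u_p(2)-x_q(2)\ \star$ |
| $d_q(2):\ -u_q(1)-x_p(1)\ \star$ | $d_p(2):\ -x_q(1)+x_p(2)$ | $d_q(2):\ x_q(2)-u_q(1)$ |
| $n_j(1):\ x_p(1)+x_r(1)\ \star$ | $n_j(2):\ x_p(2)+x_r(2)\ \star$ | $w_q(1):\ -u_q(1)+x_q(1)$ |
| $d_r(1):\ x_r(1)-u_r(0)$ | $d_r(2):\ x_r(2)-u_r(1)$ | $d_q(1):\ x_q(1)-u_q(0)$ |
| $w_r(0):\ -u_r(0)+x_r(0)$ | $w_r(1):\ -u_r(1)+x_r(1)$ | $d_p(1):\ u_q(0)+x_p(1)\ \star$ |
| $n_j(0):\ x_r(0)+x_p(0)\ \star$ | $n_j(1):\ x_r(1)+x_p(1)\ \star$ | $d_r(2):\ -x_p(1)+x_r(2)$ |
| | | $n_j(2):\ x_r(2)+x_p(2)\ \star$ |

The entries follow from (1). The predecessor term of $d_r$ contributes nothing in (a), because $r^-\ne p$, or in (b), because $r^-\notin\{p,q\}$. Each submatrix has the cyclic form above with three starred rows. Its determinant is therefore $\pm2$.

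*Sufficiency.* The capacity rows of sectors with at most one cell are unit or zero rows, and may be discarded. Every remaining sector is a union of whole paths. The remaining matrix is thus block diagonal, with one block for each such sector and one for each other path. Each block is a submatrix of the matrix of a network lying entirely in one sector. It suffices to treat such a network.

Write $n(t)$ for its sector count. The forms (1) satisfy

$$
\begin{aligned}
x_p(t)-u_p(t)-w_p(t)&=0,\\
d_p(t)+u_p(t-1)+w_{p^-}(t-1)-x_p(t)&=0,\\
n(t)-n(t-1)+\sum_{p\text{ last}}w_p(t-1)-\sum_p d_p(t)&=0.
\end{aligned}\tag{4}
$$

The third identity follows by summing the second over $p$ and using the first.

Regard all five families of symbols in (4) as independent variables. Let $E=[F\ \ G]$ be the coefficient matrix, with $F$ belonging to $(x,u)$ and $G$ to $(w,d,n)$. Each column of $E$ has at most one $+1$, at most one $-1$, and no other nonzero entry. Hence $E$ is totally unimodular: in a square submatrix, either the rows sum to zero, or some column has at most one nonzero entry and we expand along it and use induction.

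With the equations in the displayed order and time increasing within each family, $G$ is square and triangular with diagonal entries $\pm1$. Since (4) holds identically when $(w,d,n)=B(x,u)$, we have $F+GB=0$. Thus

$$
G^{-1}E=[-B\ \ I].
$$

Up to sign, every minor of $B$ is a maximal minor of $[-B\ \ I]$, and hence of $E$. It is therefore 0 or $\pm1$. □

In particular, for $T\ge4$, total unimodularity fails as soon as one flight needs two periods to pass through a sector that does not contain its whole path.

## 4. Fractional optimal solutions

A matrix that is not totally unimodular may still give integral optima for particular costs and right-hand sides. We now show that this does not rescue formulation (2).

### 4.1. Networks with one shared sector

Given integers $0\le\rho_i\le T-1$ and $\ell_i\ge1$, build a network as follows. Path $i$ has cells $0,\dots,\ell_i$. Its cell 0 forms a private sector, and its other cells lie in one sector shared by all paths. Every capacity is 1 in every period. A single aircraft enters path $i$, in period $\rho_i$.

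Each path meets each sector in consecutive cells, as it does when routes are straight and sectors are convex. The integer program is feasible, since every aircraft can be held in its first cell.

In an integral solution, each aircraft is either held or advanced in each period that it spends in the network. If aircraft $i$ is held $g_i$ times, it contributes

$$
\min\{\ell_i+1+g_i,\ T-\rho_i\}\tag{5}
$$

to the objective.

### 4.2. An integrality gap

**Theorem 2.** *Let $m\ge2$ be an integer, $h=m(m-1)$ and $T\ge3h+3$. Consider the two-path network with $(\rho_1,\ell_1)=(0,2h+1)$ and $(\rho_2,\ell_2)=(h,1)$. Its integer optimum is $3h+5$, and its LP optimum is smaller by at least $(m-1)(2m-3)/2$. In particular, no optimal solution of the LP is integral.*

**Proof.** Without holding, the two aircraft would contribute $2h+4$ in total.

Suppose that an integral solution holds each aircraft at most $h$ times. In any period $t\in[h+1,2h+1]$, aircraft 1 is in a cell with index between $t-h$ and $t$, and so is in the shared sector. Aircraft 2 enters that sector in one of these periods, which violates the capacity. Hence some aircraft is held at least $h+1$ times. By (5) and $T\ge3h+3$, the cost is at least $3h+5$. Holding aircraft 2 in its first cell $h+1$ times attains this value.

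For the LP, average trajectories that hold only in the first cell:

- On path 1, give weight $1-1/m$ to no holding and weight $1/m$ to $h+m$ holds.
- On path 2, give weight $1/m$ to each of $0,1,\dots,m-1$ holds.

Averaging preserves the dynamics, the hold constraints, nonnegativity and the private capacities. In periods $h+1,\dots,h+m$, path 2 puts $1/m$ in the shared sector. Path 1 puts at most $1-1/m$ there, because its delayed part has not yet entered. In all other periods only path 1 contributes, and it contributes at most 1.

The solution is therefore feasible, and its cost is at most

$$
2h+4+\frac{h+m}{m}+\frac{m-1}{2}=3h+5-\frac{(m-1)(2m-3)}{2}.\qquad\square
$$

Table 2 shows the case $m=2$, $T=11$, in which all traffic leaves within the horizon. The fractional cost is $\tfrac12(6+10)+\tfrac12(2+3)=10.5$, while the integer optimum is 11.

**Table 2.** Load of the shared sector in the fractional solution for $m=2$.

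| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Path 1 | ½ | ½ | ½ | ½ | 1 | ½ | ½ | ½ | ½ |
| Path 2 | 0 | 0 | ½ | ½ | 0 | 0 | 0 | 0 | 0 |

Wei et al. (2013, Section 4) attribute fractional output to an interior point method stopping between integral optimal vertices. In these instances every optimal vertex is itself fractional, so neither the simplex method nor a crossover step helps.

### 4.3. Computational complexity

We use the following result of Lenstra et al. (1977). Given integer release dates $\rho_i\ge0$, integer lengths $\ell_i\ge1$ and a bound $K$, all in unary, it is NP-complete to decide whether there are integers $S_i\ge\rho_i$ such that the intervals $(S_i,S_i+\ell_i]$ are pairwise disjoint and $\sum_i(S_i+\ell_i)\le K$.

**Theorem 3.** *The integer version of (2) is NP-hard, even with unit capacities, one aircraft per path and only one sector shared between paths.*

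**Proof.** We may assume $K\ge\max_i\rho_i$, since otherwise the answer is no. Build the network of Section 4.1 with $T=K+2$; it has polynomial size. In an integral solution, let $C_i\le T-1$ be the last period in which aircraft $i$ is in the network. The cost is $\sum_i(C_i-\rho_i+1)$, so it suffices to show that $\sum_iC_i\le K$ is attainable exactly when the required schedule exists.

Given a schedule, keep aircraft $i$ in its first cell through period $S_i$ and never hold it afterwards. This is feasible and gives $C_i=S_i+\ell_i$.

Conversely, if $\sum_iC_i\le K$, then every $C_i<T-1$, so every aircraft completes its path. Let $S_i\ge\rho_i$ be the last period that aircraft $i$ spends in its first cell. It occupies the shared sector in periods $S_i+1,\dots,C_i$, and $C_i\ge S_i+\ell_i$. These sets of periods are disjoint, so the $S_i$ form the required schedule. □

Thus, unless P = NP, no LP that can be constructed in polynomial time has the integer optimum as its value on all instances.

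## 5. Integrality on single paths and Dantzig–Wolfe Decomposition

### 5.1. An integrality theorem

**Theorem 4.** *Suppose that capacity constraints are imposed only on sectors that consist of consecutive cells of a single path. Then every feasible point of (2) is a convex combination of integral feasible points. In particular, all vertices are integral.*

**Proof.** No constraint couples two paths, so consider one path, with cells $0,\dots,N-1$. Given a feasible point, define cumulative counts by

$$
y_k(0)=\sum_{l=k}^{N-1}f_l(0)\quad(0\le k\le N),\qquad y_0(t)=y_0(t-1)+f_0(t)\quad(1\le t\le T-1),\tag{6}
$$

and by $y_k(t)=y_k(t-1)+w_{k-1}(t-1)$ for $1\le k\le N$ and $1\le t\le T$. The dynamics give, by induction on $t$,

$$
x_k(t)=y_k(t)-y_{k+1}(t),\qquad u_k(t)=y_k(t)-y_{k+1}(t+1).\tag{7}
$$

Conversely, let $y$ be any array with the integer boundary values (6), and define $x,u$ by (7). Then $w_k(t)=y_{k+1}(t+1)-y_{k+1}(t)$, and substitution in (1) shows that the dynamics hold. A sector with cells $a,\dots,b$ has count $y_a(t)-y_{b+1}(t)$. Hence every inequality in (2) bounds a difference of two entries of $y$ by an integer.

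For $\theta\in[0,1)$, replace each entry of $y$ by $\lfloor y+\theta\rfloor$. This fixes the boundary values. It also preserves every inequality, because $\alpha\le\beta+c$ with $c$ an integer implies $\lfloor\alpha+\theta\rfloor\le\lfloor\beta+\theta\rfloor+c$.

We obtain finitely many integral feasible points. Since $\int_0^1\lfloor\alpha+\theta\rfloor\,d\theta=\alpha$ and (7) is linear, their average over $\theta$ is the original point. □

Theorem 4 applies to the three-cell network of Section 3.2.1, although its matrix is not totally unimodular.

Neither restriction in Theorem 4 can simply be dropped. Theorem 2 shows this for the restriction to a single path. For consecutiveness, take one path with cells $0,\dots,9$ and $T\ge13$. Give the sector $\{1,\dots,5,9\}$ capacity 1, and the sectors $\{0\}$ and $\{6,7,8\}$ capacity 2. Start one aircraft in cell 0 and one in cell 6.

Unimpeded, the first aircraft is in the unit-capacity sector in periods 1 to 5, and the second is there in period 3. This is the conflict of Theorem 2 with $m=2$. The same argument shows that every integral solution holds some aircraft at least three times, and so costs at least $14+3=17$. The same fractional holds, applied in the starting cells, are feasible and cost at most $16.5$.

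### 5.2. Consequences for the decomposition

The Dantzig–Wolfe subproblems of Wei et al. (2013) each contain one path and no capacity constraints. With nonnegativity imposed they are network flow problems, and Theorem 4 confirms that their vertices are integral.

The master problem, however, takes convex combinations of these vertices subject to the capacities. It is a reformulation of (2) and has the same optimal value. On the instances of Theorem 2, every optimal master solution therefore yields a fractional plan, whichever solver is used.

The decomposition remains a valid way to solve the relaxation, and any integral optimum that it returns is optimal for the integer program. We have not repeated the computational experiments of Wei et al. (2013) and make no claim about those particular data sets.

## 6. Conclusion

The CTM(L) constraint matrix is not totally unimodular in general. For horizons of at least four periods, it is totally unimodular precisely when every crossed sector has one cell. The relaxation is integral when each constrained sector consists of consecutive cells of one path. A single shared sector is enough to create an integrality gap and to make the integer problem NP-hard.
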